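\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{\textbf{A sharp cooling threshold for escape and convergence in nonmonotone multiobjective line searches}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Metropolis-based line searches tolerate, at iteration $k$, an increase of order $\eta_k=\exp(-\gamma/\tau_k)$ in each objective, where $\tau_k\to 0$ is a temperature. They were designed to get past spurious local solutions, but under slow cooling their only guarantee is that a subsequence approaches criticality. We determine what the cooling schedule does. For one objective with the Sard property, all limit points are critical and every strict local minimizer is a trap, however slow the cooling. For several objectives, the iterates oscillate across sharply curved local Pareto sets and drift along them, with speed of order $\eta_k$ and according to an explicit second-order law. As a result, Hajek's series $\sum_k\eta_k$ from simulated annealing is an exact threshold for this deterministic method. If the series converges, all limit points are Pareto critical and every regular local Pareto point is a trap. If it diverges, almost every run leaves the sharp local Pareto points at which the objectives have unbalanced curvatures. In that case, however, the method also has noncritical limit points on a problem with two quartic objectives, and a circle of limit points on a problem with three strongly convex objectives. Hence the liminf theorem of Pinheiro and Grapiglia (arXiv:2411.09466) cannot be improved to a limit, and no schedule provides both escape and convergence. We propose a safeguard that restores convergence and the bound $\OO(\epsilon^{-(1+1/\theta_{\min})})$ for every schedule, and that preserves escape whenever one objective has small curvature.
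\\[2mm]
{\bf Keywords:} Multiobjective optimization; Nonmonotone line searches; Cooling schedules; Local Pareto sets; Relaxation oscillations
\end{abstract}

\section{Introduction}
\subsection*{Motivation}

Descent methods for minimizing $m$ smooth functions over a convex set \cite{FliegeSvaiter,Drummond} stop at Pareto critical points. When an objective has many local minimizers, such points can be far from the Pareto front. A common remedy is to let the objectives increase during the line search \cite{FS,MITA,Mansueto}.

Pinheiro and Grapiglia \cite{PG} analysed a general method of this kind, in which the Armijo test is relaxed by a vector of tolerances $\nu_k$. For summable tolerances and gradients with H\"older exponents at least $\theta_{\min}$, they obtained an $\epsilon$-approximate Pareto critical point in $\OO(\epsilon^{-(1+1/\theta_{\min})})$ iterations. For tolerances that merely vanish, they showed that the criticality measure has liminf zero. This allowed them to introduce a multiobjective version of the Metropolis-based rule of Grapiglia and Sachs \cite{GS}, whose tolerances are of order
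\[
\eta_k=\exp(-\gamma/\tau_k),\qquad \tau_k\to 0 .
\]
The rule imitates simulated annealing. There, by Hajek's theorem \cite{Hajek}, escape from a local minimum of depth $\gamma$ is governed by the condition
\begin{equation}
\sum_{k=0}^{\infty}\eta_k=+\infty .
\label{eq:hajek}
\end{equation}
The analysis in \cite{PG} leaves two questions unanswered. Does slow cooling make the line search leave spurious solutions? And does the method still converge, in the sense that all its limit points are Pareto critical? To our knowledge, the evidence on the first question is only numerical \cite{GS,PG,AG}, and later work in the H\"older setting \cite{MIY,block} has concerned the complexity of other methods.

In the present work we answer both questions. The answers for $m=1$ and for $m\geq 2$ are opposite.
\begin{itemize}
\item For one objective with the Sard property, any vanishing tolerances give critical limit points, and no schedule removes a strict local minimizer as a trap (Corollary \ref{cor:single}).
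\item For several objectives, the iterates oscillate across sharply curved local Pareto sets with amplitude of order $\sqrt{\eta_k}$. The oscillation moves them along the set, raising the more curved objectives and lowering the flatter ones (Theorem \ref{thm:osc}). Escape from such a set occurs exactly under (\ref{eq:hajek}), however small the tolerances are (Theorem \ref{thm:escape}).
\item Under (\ref{eq:hajek}), the same drift can turn the method into a van der Pol oscillator, which returns infinitely often to noncritical points (Theorem \ref{thm:cycle}). For $m\geq 3$, the iterates can fail to converge even on strongly convex problems (Theorem \ref{thm:circle}). Neither failure is possible without (\ref{eq:hajek}).
\item One additional acceptance test restores convergence for every schedule. It does not interfere with escape when some objective has small curvature (Theorem \ref{thm:safe}).
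\end{itemize}
Our escape results are local. We do not claim convergence to the global Pareto front, since points at which all curvatures are small can remain traps.

Several of our tools have precedents. The use of Sard's theorem in Section \ref{sec:harmless} is standard in stochastic approximation \cite{Benaim}, and we discard exceptional starting points as in \cite{Lee}. For one objective, oscillations caused by long gradient steps are known to produce a slow motion that reduces or limits the sharpness \cite{ALP,DNL}; see \cite{Flatland} for line searches with long steps. That motion is driven by third derivatives. The drift found here is driven by differences between the Hessians of the objectives, and it changes the objective values by amounts that do not vanish with the tolerance. The idea of leaving a local efficient set by sliding along it is used, with explicit continuation steps, in \cite{MOLE}.

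\subsection*{Contents}
Section \ref{sec:problem} recalls the problem and the method. Section \ref{sec:harmless} identifies problems on which vanishing tolerances are harmless. In Section \ref{sec:drift} we derive the drift and the escape criterion. In Section \ref{sec:cases} we analyse two particular problems on which convergence is lost. Section \ref{sec:new} presents the safeguarded method.

\subsection*{Notations}
We use the Euclidean norm $\|\cdot\|$ and write $I=\{1,\ldots,m\}$, $\mathbf 1=(1,\ldots,1)^T$ and $\Id$ for the identity. The Jacobian of $F=(f_1,\ldots,f_m)^T$ is $J_F$, and $f_\lambda=\sum_i\lambda_if_i$ for $\lambda\in\R^m$. The relation $a\asymp b$ means that each side is at most a constant multiple of the other. The letters $c$ and $C$ denote positive constants that may change from line to line. A null set is a set of Lebesgue measure zero.

\section{Problem Definition and Auxiliary Results}\label{sec:problem}

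We study the problem
\[
\min\ F(x)=(f_1(x),\ldots,f_m(x))^T\quad\text{s.t.}\quad x\in\Omega,
\]
with $\Omega\subset\R^n$ nonempty, closed and convex. The following assumptions are those of \cite{PG}.
\\[0.2cm]
\noindent\textbf{A1} For $i\in I$ there are $H_i>0$ and $\theta_i\in(0,1]$ with $\|\nabla f_i(x)-\nabla f_i(y)\|\leq H_i\|x-y\|^{\theta_i}$ on $\Omega$.
\\[0.2cm]
\noindent\textbf{A2} Each $f_i$ has a lower bound $f_i^*$ on $\Omega$.
\\[0.2cm]
We set $\theta_{\min}=\min_i\theta_i$. The steepest descent direction is
\begin{equation}
s(x)=\arg\min_{d\in\Omega-x}\ \max_{i\in I}\nabla f_i(x)^Td+\tfrac12\|d\|^2 .
\label{eq:s}
\end{equation}
The map $s$ is continuous, and its zero set is the set $\mathcal C$ of Pareto critical points \cite{FliegeSvaiter,Drummond}. Comparing $s(x)$ with $ts(x)$ for $t\uparrow 1$ gives
\begin{equation}
\nabla f_i(x)^Ts(x)\leq-\|s(x)\|^2,\qquad i\in I.
\label{eq:desc}
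\end{equation}
If $g$ is the element of least norm in the convex hull of the gradients at $x$, and $x-g\in\Omega$, then $s(x)=-g$.

Given $\rho\in(0,1)$, we call
\[
e_i(x,d)=f_i(x+d)-f_i(x)-\rho\nabla f_i(x)^Td
\]
the \emph{excess} of the step $d$ in the $i$th objective. With $s_k=s(x_k)$, the method of \cite{PG} reads as follows.

\begin{mdframed}
\noindent\textbf{Algorithm 1.} Nonmonotone line search method \cite{PG}
\\[0.2cm]
\textbf{Step 0.} Fix $x_0\in\Omega$, $c_1,c_2>0$ and $\beta,\rho\in(0,1)$. Let $k=0$.
\\[0.2cm]
\textbf{Step 1.} Select $m_k\in\{0,\ldots,m\}$ and $d_k\in\Omega-x_k$ with $\max_i\nabla f_i(x_k)^Td_k\leq-c_1\|s_k\|^2$ and $\|d_k\|\leq c_2\|s_k\|$.
\\[0.2cm]
\textbf{Step 2.} For $\ell=0,1,\ldots$, select $\nu_{k,\ell}\in\R^m_+$. Stop at the first $\ell=\ell_k$ for which $e_i(x_k,\beta^\ell d_k)\leq[\nu_{k,\ell}]_i$ for all $i\in I$ and at least $m_k$ of these excesses are nonpositive.
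\\[0.2cm]
\textbf{Step 3.} Let $\nu_k=\nu_{k,\ell_k}$ and $x_{k+1}=x_k+\beta^{\ell_k}d_k$. Increase $k$ and return to Step 1.
\end{mdframed}

We write $e_{k,i}=e_i(x_k,x_{k+1}-x_k)$ and $\bar e_k=\max\{0,e_{k,1},\ldots,e_{k,m}\}$, so that $\bar e_k\leq\|\nu_k\|$. The next estimate is implicit in \cite[Section 3]{PG}.

\begin{lemma}\label{lem:basic}
Suppose that A1 holds. There is $\kappa>0$, independent of the tolerances, such that the function $\psi(t)=\kappa\min\{1,t\}^{1+1/\theta_{\min}}$ satisfies
\begin{equation}
f_i(x_{k+1})\leq f_i(x_k)-\psi(\|s_k\|)+e_{k,i}\qquad\text{for all $i$ and $k$.}
\label{eq:basic}
\end{equation}
\end{lemma}

\begin{proof}
We may assume $s_k\neq0$. For $\alpha\in(0,1]$, A1 gives
\[
e_i(x_k,\alpha d_k)\leq-(1-\rho)c_1\alpha\|s_k\|^2+H_i(c_2\alpha\|s_k\|)^{1+\theta_i}.
\]
Hence there is a constant $\kappa_0\in(0,1]$ such that all excesses are nonpositive when $\alpha\leq\hat\alpha\equiv\kappa_0\min\{1,\|s_k\|\}^{1/\theta_{\min}-1}$. Such a trial is accepted, so $\beta^{\ell_k}\geq\beta\hat\alpha$. Since $f_i(x_{k+1})-f_i(x_k)-e_{k,i}\leq-\rho c_1\beta^{\ell_k}\|s_k\|^2$, we can take $\kappa=\rho c_1\beta\kappa_0$.
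\end{proof}

\begin{corollary}\label{cor:summable}
Suppose that A1--A2 hold. Then
\begin{equation}
\sum_{k<T}\psi(\|s_k\|)\leq f_i(x_0)-f_i^*+\sum_{k<T}e_{k,i}\qquad\text{for all $i$ and $T$.}
\label{eq:telescope}
\end{equation}
If $\sum_k\bar e_k<+\infty$, then $s_k\to0$ and $\{F(x_k)\}$ converges. If, in addition, the objectives are strictly convex and $\{x_k\}$ is bounded, then $\{x_k\}$ converges.
\end{corollary}

\begin{proof}
Summing (\ref{eq:basic}) gives (\ref{eq:telescope}), and so $s_k\to 0$ in the summable case. The sequence $f_i(x_k)-\sum_{j<k}\bar e_j$ is then nonincreasing and bounded below, so $\{F(x_k)\}$ converges. Two distinct limit points would be Pareto critical and have the same image. Under strict convexity their midpoint would be better in every objective, which contradicts criticality.
\end{proof}

The Metropolis-based rule of \cite{PG} takes $m_k=0$ and, with $\sigma_i,\gamma>0$,
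\begin{equation}
[\nu_{k,\ell}]_i=\sigma_i\exp\left(-\frac{\max\{\gamma,\,f_i(x_k+\beta^\ell d_k)-f_i(x_k)\}}{\tau_k}\right).
\label{eq:metropolis}
\end{equation}
In Sections \ref{sec:drift} and \ref{sec:cases} we use only the following properties of this rule.
\\[0.2cm]
\noindent\textbf{A3} We have $d_k=\omega s_k$ with a fixed $\omega\in(0,1]$. There are constants $0<\underline\sigma\leq\bar\sigma$ and a nonincreasing sequence $\{\eta_k\}\subset(0,1]$, with $\eta_k\to0$ and $\eta_{k+1}/\eta_k\to1$, such that $\bar e_k\leq\bar\sigma\eta_k$ and every trial at iteration $k$ whose excesses are at most $\underline\sigma\eta_k$ is accepted.
\\[0.2cm]
Under A3 we write $x_{k+1}=x_k+t_ks_k$, where $t_k=\omega\beta^{\ell_k}$.

\begin{remark}\label{rem:metropolis}
Rule (\ref{eq:metropolis}) has the two acceptance properties in A3, with $\eta_k=\exp(-\gamma/\tau_k)$, $\bar\sigma=\max_i\sigma_i$ and $\underline\sigma=\min\{\gamma,\sigma_1,\ldots,\sigma_m\}$. Indeed, $[\nu_{k,\ell}]_i\leq\sigma_i\eta_k$ always. If the $i$th excess is at most $\underline\sigma\eta_k$, then $f_i$ increases by at most $\gamma$, and so $[\nu_{k,\ell}]_i=\sigma_i\eta_k$. The schedule $\tau_k=1/\ln(k+1)$ of \cite{PG} gives $\eta_k=(k+1)^{-\gamma}$. Thus A3 holds for $d_k=\omega s_k$, and (\ref{eq:hajek}) means that $\gamma\leq1$.
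\end{remark}

\section{Problems on Which Slow Cooling Is Harmless}\label{sec:harmless}

This section applies to every instance of Algorithm 1. We call $U:\R^m\to\R$ a \emph{scalarization} if it is nondecreasing in each variable and $U(y+t\mathbf 1)=U(y)+t$. Such a function is continuous. By (\ref{eq:basic}), the function $\Phi=U\circ F$ satisfies
\begin{equation}
\Phi(x_{k+1})\leq\Phi(x_k)-\psi(\|s_k\|)+\bar e_k.
\label{eq:Phi}
\end{equation}
The next lemma says that small tolerances cannot carry $\Phi$ upwards across a level without Pareto critical points.

\begin{lemma}\label{lem:barrier}
Suppose that A1 holds. Let $X\subset\Omega$ be compact and let $t\notin\Phi(\mathcal C\cap X)$. There is $\delta>0$ such that $x_k\in X$, $\Phi(x_k)\leq t$ and $\bar e_k\leq\delta$ imply $\Phi(x_{k+1})\leq t$.
\end{lemma}

\begin{proof}
By compactness, there is $\epsilon>0$ such that $\|s(x)\|\geq\epsilon$ for all $x\in X$ with $|\Phi(x)-t|\leq\epsilon$. Take $\delta=\min\{\epsilon,\psi(\epsilon)\}$ and apply (\ref{eq:Phi}) in each of the cases $\Phi(x_k)<t-\epsilon$ and $\Phi(x_k)\geq t-\epsilon$.
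\end{proof}

\begin{theorem}\label{thm:sard}
Suppose that A1 holds, that $\{x_k\}$ lies in a compact set $X\subset\Omega$, and that $\bar e_k\to0$. If $\Phi(\mathcal C\cap X)$ has empty interior for some scalarization, then $\{\Phi(x_k)\}$ converges and $s_k\to0$.
\end{theorem}

\begin{proof}
If the bounded sequence $\{\Phi(x_k)\}$ did not converge, it would cross some level $t\notin\Phi(\mathcal C\cap X)$ upwards infinitely often. This contradicts Lemma \ref{lem:barrier}. Now (\ref{eq:Phi}) gives $\psi(\|s_k\|)\to0$.
\end{proof}

\begin{corollary}\label{cor:convex}
Suppose that A1 holds and that every Pareto critical point is weakly efficient, as it is for convex objectives. If $\{x_k\}$ is bounded and $\bar e_k\to0$, then $s_k\to0$.
\end{corollary}

\begin{proof}
For $U(y)=\max_{z\in X}\min_i(y_i-f_i(z))$, the usual gap function $\Phi$ vanishes on $\mathcal C\cap X$.
\end{proof}

For $m=1$, we say that the \emph{Sard property} holds if $f_1(\mathcal C)$ has empty interior. This is the case when $f_1$ is of class $C^n$ and $\Omega$ is a polyhedron, by Sard's theorem applied to the affine hull of each face.

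\begin{corollary}\label{cor:single}
Suppose that $m=1$ and that A1 and the Sard property hold.
\begin{itemize}
\item[(a)] If $\{x_k\}$ is bounded and $\nu_k\to0$, then $\{f_1(x_k)\}$ converges and $s_k\to0$.
\item[(b)] Let $W$ be a neighborhood of a strict local minimizer $x^*$. There is $\delta>0$ such that, if $\|x_{k_0}-x^*\|\leq\delta$ and $\nu_k\leq\delta$ for all $k\geq k_0$, then $x_k\in W$ for all $k\geq k_0$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) is Theorem \ref{thm:sard} with $\Phi=f_1$. For (b), choose $R>0$ so that $X=\{x\in\Omega:\|x-x^*\|\leq R\}$ lies in $W$ and $x^*$ is the only minimizer of $f_1$ on $X$. Choose $r\leq R/2$ so that $c_2\|s(x)\|\leq R/2$ when $\|x-x^*\|\leq r$. Then choose $t\notin f_1(\mathcal C)$ with
\[
f_1(x^*)<t<\inf\{f_1(x):x\in X,\ \|x-x^*\|\geq r\}.
\]
If $x_k\in X$ and $f_1(x_k)\leq t$, then $\|x_k-x^*\|<r$, and so $x_{k+1}\in X$. For small $\delta$, Lemma \ref{lem:barrier} gives $f_1(x_{k+1})\leq t$. The claim follows by induction.
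\end{proof}

\section{Drift Along Local Pareto Sets}\label{sec:drift}

From now on $m\geq2$. Local Pareto points then form manifolds of dimension $m-1$. Along them the term $\psi(\|s_k\|)$ vanishes, so it does not prevent small increases from accumulating. To describe what happens we need more smoothness.
\\[0.2cm]
\noindent\textbf{A4} We have $n\geq m$, and $F$ is of class $C^3$ on a neighborhood of $\Omega$.

\begin{definition}\label{def:regular}
A point $x$ in the interior of $\Omega$ is a regular local Pareto point if $J_F(x)$ has rank $m-1$ and there is $\lambda$ with positive components, summing to one, such that $\nabla f_\lambda(x)=0$ and $\nabla^2f_\lambda(x)$ is positive definite on $\ker J_F(x)$. The eigenvalues of this restricted quadratic form are the curvatures at $x$. The point is sharp if its largest curvature exceeds $2/\omega$ and no curvature equals $2/\omega$ or $1/(\omega\beta^\ell)$ for an integer $\ell\geq0$. The sets of regular and of sharp points are denoted by $\mathcal R$ and $\mathcal S$.
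\end{definition}

Regularity is the classical sufficient condition for strict local Pareto efficiency \cite{Smale}. The excluded curvatures form a discrete set, so $\mathcal S$ is relatively open in $\mathcal R$.

Let $p=(f_1-f_m,\ldots,f_{m-1}-f_m)^T$ and fix $x^*\in\mathcal R$, with multiplier $\lambda^*$. The left kernel of $J_F(x^*)$ is spanned by $\lambda^*$, and $\mathbf 1^T\lambda^*=1$. Hence $J_p(x^*)$ has full row rank and $\ker J_p(x^*)=\ker J_F(x^*)$. For $x$ near $x^*$, let $P(x)$ be the orthogonal projector onto $N(x)=\ker J_p(x)$. The element of least norm in the affine hull of the gradients is $P(x)\nabla f_i(x)$, for any $i$. Its affine coordinates $\lambda(x)$ are of class $C^2$ and remain positive near $x^*$. Therefore
\begin{equation}
s(x)=-P(x)\nabla f_i(x)=-\nabla f_{\lambda(x)}(x)\quad\text{and}\quad\nabla f_i(x)^Ts(x)=-\|s(x)\|^2,\qquad i\in I.
\label{eq:local}
\end{equation}
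Here and below the weights are held fixed when $f_{\lambda(x)}$ is differentiated. We set
\[
A(x)=P(x)\nabla^2f_{\lambda(x)}(x)P(x).
\]

Next, complete $p$ to local coordinates $(p,y)$. On each level set of $p$, the functions $f_m$ and $f_{\lambda^*}$ differ by a constant. Since $\nabla f_{\lambda^*}(x^*)=0$, the Hessian of $f_m$ with respect to $y$ is positive definite at $x^*$. By the implicit function theorem, the level set of $p$ through $x$ contains exactly one nearby point $\pi(x)$ at which $\nabla_yf_m=0$. This point lies in $\mathcal R$ and is a $C^2$ function of $p(x)$. The gap
\[
E(x)=f_i(x)-f_i(\pi(x))
\]
does not depend on $i$. By (\ref{eq:local}) we have $\|s\|\asymp\|\nabla_yf_m\|$, and so strong convexity in $y$ gives
\begin{equation}
E(x)\asymp\|x-\pi(x)\|^2\asymp\|s(x)\|^2 .
\label{eq:gap}
\end{equation}
By local uniqueness, all these objects are defined on a neighborhood of any compact subset of $\mathcal R$, with uniform constants. The next lemma describes one iteration there.

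\begin{lemma}\label{lem:step}
Suppose that A3--A4 hold and let $K\subset\mathcal R$ be compact. There are a neighborhood $V$ of $K$ and constants $t_{\min},c_0>0$ and $q_0\in(0,1)$ such that the following statements hold whenever $x_k\in V$.
\begin{itemize}
\item[(a)] We have $t_k\geq t_{\min}$. If $\|s_k\|^2\leq c_0\eta_k$, then $t_k=\omega$.
\item[(b)] $\|\pi(x_{k+1})-\pi(x_k)\|=\OO(\|s_k\|^2)$.
\item[(c)] $E(x_{k+1})\leq q_0E(x_k)+\bar\sigma\eta_k$.
\item[(d)] $s_{k+1}=(\Id-t_kA(x_k))s_k+\OO(\|s_k\|^2)$.
\item[(e)] For all $i\in I$,
\begin{equation}
f_i(\pi(x_{k+1}))-f_i(\pi(x_k))=\frac{t_k^2}{2}\,s_k^T\left(\nabla^2f_i(x_k)-\nabla^2f_{\lambda(x_k)}(x_k)\right)s_k+\OO(\|s_k\|^3).
\label{eq:drift}
\end{equation}
\end{itemize}
Apart from $c_0$, the constants and $V$ do not depend on the tolerances.
\end{lemma}

\begin{proof}
Since $s$ vanishes on $K$, we can choose $V$ so that, for $x\in V$, the segment $[x,x+s(x)]$ lies in one of finitely many neighborhoods on which the construction above is valid. Let $L$ bound the Hessians there. By (\ref{eq:local}),
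\[
e_i(x_k,ts_k)\leq\left(-(1-\rho)t+\tfrac L2t^2\right)\|s_k\|^2,\qquad t\in(0,1].
\]
This gives (a), with $t_{\min}=\min\{\omega,2\beta(1-\rho)/L\}$ and $c_0=2\underline\sigma/L$. Also by (\ref{eq:local}),
\begin{equation}
f_i(x_{k+1})-f_i(x_k)=-t_k\|s_k\|^2+\frac{t_k^2}2s_k^T\nabla^2f_i(x_k)s_k+\OO(\|s_k\|^3).
\label{eq:taylor}
\end{equation}
Hence $p$ changes by $\OO(\|s_k\|^2)$, which gives (b).

Let $\bar\lambda=\lambda(\pi(x_k))$. The function $f_{\bar\lambda}$ is stationary at $\pi(x_k)$, and $E=f_{\bar\lambda}-f_{\bar\lambda}\circ\pi$. Thus (b) yields
\begin{equation}
E(x_{k+1})-E(x_k)=f_{\bar\lambda}(x_{k+1})-f_{\bar\lambda}(x_k)+\OO(\|s_k\|^4).
\label{eq:dE}
\end{equation}
The weights $\bar\lambda_i$ are positive and sum to one. By A3, the right-hand side is therefore at most $-\rho t_{\min}\|s_k\|^2+\bar\sigma\eta_k+\OO(\|s_k\|^4)$. After shrinking $V$, (c) follows from (\ref{eq:gap}). Subtracting (\ref{eq:dE}) from (\ref{eq:taylor}) and using $\bar\lambda=\lambda(x_k)+\OO(\|s_k\|)$, we obtain (e).

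Finally, let $\lambda=\lambda(x_k)$. Then $s_{k+1}=-P(x_{k+1})\nabla f_\lambda(x_{k+1})$, where
\[
\nabla f_\lambda(x_{k+1})=-s_k+t_k\nabla^2f_\lambda(x_k)s_k+\OO(\|s_k\|^2)\quad\text{and}\quad P(x_{k+1})=P(x_k)+\OO(\|s_k\|).
\]
Since $P(x_k)s_k=s_k$, this gives (d).
\end{proof}

The drift (\ref{eq:drift}) matters only if $s_k$ decays slowly. To discard the exceptional runs on which it decays quickly, we use one more assumption.
\\[0.2cm]
\noindent\textbf{A5} For each $\ell\geq0$, the preimage of every null set under $x\mapsto x+\omega\beta^\ell s(x)$ is a null set.

\begin{lemma}\label{lem:null}
If A4 holds and $\Omega$ is a polyhedron, possibly $\R^n$, then A5 holds for all but countably many $\omega\in(0,1]$.
\end{lemma}

\begin{proof}
Write (\ref{eq:s}) as the quadratic program of minimizing $r+\frac12\|d\|^2$ subject to $\nabla f_i(x)^Td\leq r$ and $x+d\in\Omega$. By Carath\'eodory's theorem, its solution has multipliers supported on a set $S$ of active constraints with linearly independent gradients. Stationarity in $r$ shows that $S$ contains a constraint involving $r$. Hence the linear KKT system associated with $S$ is nonsingular. It follows that $s(x)$ always equals one of finitely many maps $s^S(x)$, each of class $C^1$ on an open set.

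Fix $S$ and let $Z_t=\{x:\det(\Id+tJ_{s^S}(x))=0\}$. Each $x$ belongs to at most $n$ of these sets, so only countably many of them have positive measure. For any other $t$, the map $\Id+ts^S$ is a local diffeomorphism outside a null set, and so preimages of null sets are null. Requiring this for all $S$ and all $t=\omega\beta^\ell$ excludes countably many $\omega$.
\end{proof}

Near $\mathcal S$, let $\Pi(x)$ be the spectral projector of $A(x)$ for the eigenvalues larger than $2/\omega$. It is locally Lipschitz, because $2/\omega$ is not an eigenvalue. The following theorem shows that the line search sustains an oscillation in the range of $\Pi$.

\begin{theorem}\label{thm:osc}
Suppose that A3--A4 hold and that $\{x_k\}$ is bounded, with all limit points in $\mathcal S$. Then one of the following alternatives holds for all large $k$:
\begin{itemize}
\item[(i)] $\|s_k\|^2\asymp\eta_k$ and $\|s_k-\Pi(x_k)s_k\|=\OO(\eta_k)$;
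\item[(ii)] $t_k=\omega$ and $\|\Pi(x_k)s_k\|\leq\|s_k-\Pi(x_k)s_k\|$.
\end{itemize}
Under A5, the starting points of all such runs that satisfy (ii) form a null set.
\end{theorem}

\begin{proof}
Let $K$ be the set of limit points, and take $V$ from Lemma \ref{lem:step}. Then $x_k\in V$ for large $k$, and $s_k\to0$. Put
\[
\xi_k=\|\Pi(x_k)s_k\|\quad\text{and}\quad\zeta_k=\|s_k-\Pi(x_k)s_k\|.
\]
The vector $s_k-\Pi(x_k)s_k$ lies in $N(x_k)$. It is thus a combination of eigenvectors of $A(x_k)$ whose eigenvalues belong, for large $k$, to a fixed compact subset of $(0,2/\omega)$. The remaining eigenvalues on $N(x_k)$ stay away from $2/\omega$ and from the numbers $1/(\omega\beta^\ell)$. Moreover, $\Pi(x_{k+1})=\Pi(x_k)+\OO(\|s_k\|)$. By Lemma \ref{lem:step}(a) and (d), there are $q<1<Q$ and $c_3>0$ such that, for large $k$,
\begin{align}
\zeta_{k+1}&\leq q\zeta_k+C\|s_k\|^2,\label{eq:r1}\\
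\xi_{k+1}&\geq c_3\xi_k-C\|s_k\|^2,\label{eq:r2}\\
\xi_{k+1}&\geq Q\xi_k-C\|s_k\|^2\quad\text{if }t_k=\omega.\label{eq:r3}
\end{align}
Since $\eta_{k+1}/\eta_k\to1$, a nonnegative sequence with $a_{k+1}\leq q'a_k+C\eta_k$ and $q'<1$ is $\OO(\eta_k)$, as one sees after dividing by $\eta_{k+1}$. We apply this first to Lemma \ref{lem:step}(c) and then to (\ref{eq:r1}). It gives
\begin{equation}
\|s_k\|^2=\OO(\eta_k)\quad\text{and}\quad\zeta_k=\OO(\eta_k).
\label{eq:upper}
\end{equation}

Suppose first that $\|s_k\|^2>c_0\eta_k$ for infinitely many $k$, and let $c_4=c_3\sqrt{c_0}/4$. At every large index of this kind, (\ref{eq:upper}) gives $\xi_k\geq\frac12\sqrt{c_0\eta_k}$. Then (\ref{eq:r2}) gives $\xi_{k+1}\geq c_4\sqrt{\eta_{k+1}}$. At every other large index we have $t_k=\omega$. There, by (\ref{eq:r3}), the inequality $\xi_k\geq c_4\sqrt{\eta_k}$ implies
\[
\xi_{k+1}\geq Qc_4\sqrt{\eta_k}-C\eta_k\geq c_4\sqrt{\eta_{k+1}}.
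\]
By induction, $\xi_k\geq c_4\sqrt{\eta_k}$ for all large $k$. Together with (\ref{eq:upper}), this is (i).

Suppose now that $\|s_k\|^2\leq c_0\eta_k$ for all large $k$, so that $t_k=\omega$. If $\xi_k>\zeta_k$ at a large index, then $\|s_k\|^2\leq2\xi_k^2$. Since $\xi_k$ is small, (\ref{eq:r1}) and (\ref{eq:r3}) give $\xi_{k+1}>\xi_k>\zeta_{k+1}$. Repeating this argument contradicts $s_k\to0$. Hence (ii) holds.

It remains to prove the last statement. Under (ii), inequality (\ref{eq:r1}) shows that $s_k$ decays geometrically. Thus $\{x_k\}$ converges to a point of $\mathcal S$, and its tail is an orbit of $G=\Id+\omega s$. At any $\bar x\in\mathcal S$ we have $J_s(\bar x)=-P(\bar x)\nabla^2f_{\lambda(\bar x)}(\bar x)$. The eigenvalues of $J_G(\bar x)$ are therefore $1$ and the numbers $1-\omega a$, where $a$ is a curvature. None of them is zero, and one is smaller than $-1$.

We now use the center-stable manifold theorem \cite[Theorem III.7]{Shub}. It states that a fixed point of a $C^1$ local diffeomorphism has an open neighborhood such that all forward orbits contained in it start on an embedded $C^1$ disc, whose dimension is the number of eigenvalues of modulus at most one. Here these discs are null sets, and countably many of the neighborhoods cover $\mathcal S$. Hence, under (ii), some iterate lies in a fixed null set. That iterate is the image of $x_0$ under one of the countably many finite compositions of the maps in A5. So $x_0$ lies in a null set.
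\end{proof}

\begin{remark}
Suppose that (i) holds and that the range of $\Pi$ is spanned by one unit vector $\mathbf v(x)$. Then (\ref{eq:drift}) is an Euler scheme, with time steps $\|x_{k+1}-x_k\|^2\asymp\eta_k$ and errors $\OO(\eta_k^{3/2})$, for the equation
\[
\frac{d}{dt}f_i(x(t))=\frac12\,\mathbf v(x)^T\left(\nabla^2f_i(x)-\nabla^2f_{\lambda(x)}(x)\right)\mathbf v(x),\qquad i\in I,
\]
on $\mathcal R$. Objectives that are more curved than the weighted average rise, and the others fall. The total time available for this motion is of order $\sum_k\eta_k$.
\end{remark}

\begin{definition}
A compact set $K\subset\mathcal S$ is unbalanced if there is $b\in\R^m$, with $\mathbf 1^Tb=0$, such that $\nabla^2f_b(x)$ is positive definite on the range of $\Pi(x)$ for all $x\in K$.
\end{definition}

For example, $K$ is unbalanced if one objective is more curved than another on this range. When $\Pi(x)$ has rank one, the set $\{x\}$ is unbalanced unless the $m$ numbers $\mathbf v^T\nabla^2f_i(x)\mathbf v$ coincide. We can now state the escape criterion.

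\begin{theorem}\label{thm:escape}
Suppose that A3--A4 hold.
\begin{itemize}
\item[(a)] Let $W$ be a neighborhood of $x^*\in\mathcal R$. There is $\delta>0$, independent of the tolerances, with the following property. If $\|x_{k_0}-x^*\|\leq\delta$ and $\bar\sigma\sum_{k\geq k_0}\eta_k\leq\delta$, then $\{x_k\}_{k\geq k_0}$ stays in $W$ and converges to a point of $\mathcal R$.
\item[(b)] Suppose that A5 and (\ref{eq:hajek}) hold. Every unbalanced compact set $K\subset\mathcal S$ has a neighborhood $W$, independent of the tolerances, such that for almost every $x_0$ we have $x_k\notin W$ for infinitely many $k$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We may assume that $W$ is a small closed ball around $x^*$ on which Lemma \ref{lem:step} applies. If $x_{k_0},\ldots,x_{k-1}\in W$, then (\ref{eq:gap}) and Lemma \ref{lem:step}(b) give
\begin{equation}
\|x_k-x^*\|\leq C\Big(\|s_k\|+\|x_{k_0}-x^*\|+\sum_{j=k_0}^{k-1}\|s_j\|^2\Big).
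\label{eq:capture}
\end{equation}
Summing Lemma \ref{lem:step}(c), we also have
\[
\sum_{j=k_0}^{k}\|s_j\|^2\leq C\Big(E(x_{k_0})+\bar\sigma\sum_{j=k_0}^{k-1}\eta_j\Big)\leq C\delta.
\]
For small $\delta$ it follows that $x_k\in W$, and by induction this holds for all $k\geq k_0$. The series $\sum_j\|s_j\|^2$ is then finite. Hence $\{\pi(x_k)\}$ converges and $x_k-\pi(x_k)\to0$.

(b) Choose a compact neighborhood $W\subset V$ of $K$ so small that $W\cap\mathcal C\subset\mathcal S$ and $\nabla^2f_b(x)$ is uniformly positive definite on the range of $\Pi(x)$ for $x\in W$. Suppose that $x_k\in W$ for all large $k$. By Lemma \ref{lem:step}(c), $s_k\to0$, so all limit points lie in $\mathcal S$. Outside a null set of starting points, alternative (i) of Theorem \ref{thm:osc} holds. Since $\mathbf 1^Tb=0$, equation (\ref{eq:taylor}) gives, for large $k$,
\[
f_b(x_{k+1})-f_b(x_k)=\frac{t_k^2}{2}s_k^T\nabla^2f_b(x_k)s_k+\OO(\eta_k^{3/2})\geq c\,\eta_k .
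\]
By (\ref{eq:hajek}), $f_b(x_k)\to+\infty$. This is impossible in the compact set $W$.
\end{proof}

\begin{remark}
The monotone, average-type and max-type rules of \cite{Drummond,FS,MITA} do not have property (b). They keep $f_i(x_k)\leq f_i(x_0)$ for all $i$ and $k$. Within a small ball around $x^*\in\mathcal R$, the set defined by these inequalities shrinks to $x^*$ as $x_0\to x^*$, and the steps taken from it are too short to leave the ball.
\end{remark}

\begin{remark}
Let $f_1$ be the Rastrigin function on $[-5.12,5.12]^n$, as in the experiments of \cite{PG}, with $n\geq m=2$. At an interior local minimizer $\bar x$ of $f_1$, the eigenvalues of $\nabla^2f_1$ lie in $(390,400)$. If $\nabla f_2(\bar x)\neq0$, the local minimizers of $(1-r)f_1+rf_2$, for small $r>0$, form an arc in $\mathcal R$. For $\beta=1/2$ and $\omega$ close to one, this arc lies in $\mathcal S$. Its compact pieces are unbalanced, with $b=(1,-1)$, when the eigenvalues of $\nabla^2f_2(\bar x)$ are below $390$. The experiments in \cite{PG} use $\gamma=8$, for which (\ref{eq:hajek}) fails, so they belong to the regime of Theorem \ref{thm:escape}(a).
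\end{remark}

\section{Particular Cases in Which Convergence Is Lost}\label{sec:cases}

We now show that the drift need not stop. Throughout this section $\beta$ and $\rho$ are arbitrary, $\omega=1$, and A3 and (\ref{eq:hajek}) hold. We fix a number
\begin{equation}
a>2\quad\text{with}\quad a\beta^\ell\neq1\text{ for all }\ell\geq0.
\label{eq:a}
\end{equation}
Replacing $F$ by $R^2F(\cdot/R)$ and $\Omega$ by $R\Omega$ multiplies the directions by $R$ and the excesses by $R^2$. Hence, in constructing examples, we may assume that $\bar\sigma$ is as small as we wish. Repeating an objective changes neither $s$ nor the properties in A3, so it suffices to treat the smallest $m$ in each statement.

\begin{theorem}\label{thm:cycle}
For every $m\geq2$ there are a cube $\Omega\subset\R^3$, polynomial objectives of degree four, a number $\epsilon_0>0$ and a nonempty open set of starting points for which
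\[
\left|\{k<T:\|s_k\|\geq\epsilon_0\}\right|\asymp\sum_{k<T}\eta_k\qquad\text{as }T\to\infty.
\]
In particular, $\{x_k\}$ has a limit point that is not Pareto critical.
\end{theorem}

\begin{proof}
The upper bound follows from (\ref{eq:telescope}). For the lower bound, write $x=(u,v,z)$ and let $\Omega=[-4,4]^3$. For a small $\varepsilon>0$, define
\[
h=u-4avz^2,\qquad g=\frac a2z^2+\varepsilon\left(\frac{v^4}{12}-\frac{v^2}2-hv\right),\qquad f_1=g+h,\qquad f_2=g-h.
\]
We assume that $\bar\sigma\leq\varepsilon^2$, and we start from any point with
\[
|u_0|<1,\qquad 1<v_0<2,\qquad 0<|z_0|<\varepsilon.
\]
In this proof, the constants in $\OO(\cdot)$ depend only on $a$, $\beta$ and $\rho$, and $\varepsilon$ is small in terms of them. The map $(u,v,z)\mapsto(-u,-v,z)$ exchanges the two objectives.

\medskip\noindent\emph{The direction.} Let $\phi(v)=v-v^3/3$ and $X=\{|u|\leq2,\ |v|\leq3,\ |z|\leq\varepsilon^{3/4}\}$. We have
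\[
\nabla h=(1,-4az^2,-8avz)^T,\qquad\nabla g=w-\varepsilon v\nabla h,\qquad w=(0,-\varepsilon(h+\phi(v)),az)^T.
\]
On $X$,
\[
\mu\equiv\frac{w^T\nabla h}{\|\nabla h\|^2}=-8a^2z^2(v+\OO(\varepsilon)).
\]
The convex hull of the gradients is $\{w+(r-\varepsilon v)\nabla h:|r|\leq1\}$, and $|\varepsilon v-\mu|<1$. Its element of least norm is therefore $w-\mu\nabla h$. This vector is $\OO(\varepsilon^{3/4})$, so the constraints are inactive. Thus $s=-w+\mu\nabla h$ and $\nabla f_i^Ts=-\|s\|^2$. In components,
\begin{equation}
s^u=-8a^2z^2(v+\OO(\varepsilon)),\qquad s^v=\varepsilon(u+\phi(v)+\OO(\varepsilon)),\qquad s^z=-z(a+\OO(\varepsilon)).
\label{eq:vdp}
\end{equation}
In particular $s^u=\OO(\varepsilon^{3/2})$. The first two equations are those of the van der Pol oscillator \cite{vdP}, with the speed of the slow variable $u$ set by $z^2$.

\medskip\noindent\emph{The step size.} Let $x\in X$. On the segment $[x,x+s]$, the Hessians of $f_1$ and $f_2$ equal $\operatorname{diag}(0,0,a\mp8av)+\OO(\varepsilon^{3/4})$, where the upper sign belongs to $f_1$. Hence, for $t\in(0,1]$,
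\begin{equation}
e_{i}(x,ts)\leq-\frac{1-\rho}2t\|s\|^2+\frac{t^2}2(a\mp8av)(s^z)^2 .
\label{eq:excess}
\end{equation}
Both excesses are nonpositive for $t\leq(1-\rho)/(25a)$. So $t_k\geq t_{\min}\equiv\beta(1-\rho)/(25a)$ whenever $x_k\in X$.

\medskip\noindent\emph{The iterates stay in $X$.} Define
\[
\Lambda(u,v)=-u+\tfrac1{10}\max\{v,-\tfrac14\}.
\]
We show by induction that $x_k\in X$, $\Lambda(u_k,v_k)\leq\frac32$ and $\Lambda(-u_k,-v_k)\leq\frac32$. This is true for $k=0$. Assume that it is true for $k$.

Averaging the two bounds $e_{k,i}\leq\varepsilon^2$ gives $g(x_{k+1})-g(x_k)\leq-\rho t_{\min}z_k^2+\varepsilon^2$. In one step, $v$ and $h$ change by $\OO(\varepsilon)$, so $g-\frac a2z^2$ changes by $\OO(\varepsilon^2)$. Therefore
\[
z_{k+1}^2\leq\left(1-\frac{2\rho t_{\min}}a\right)z_k^2+\OO(\varepsilon^2)\leq\varepsilon^{3/2}.
\]
If $|v_k|\geq2.9$, then $s^v$ and $v_k$ have opposite signs. Hence $|v_{k+1}|\leq3$.

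If $u_k>-1$, then $\Lambda(u_{k+1},v_{k+1})\leq1.3+\OO(\varepsilon)$. Suppose that $u_k\leq-1$. Since $\phi\leq\frac23$ on $[-1,3]$, we have $s^v\leq-\varepsilon/4$ whenever $v_k\geq-1$. If $v_k\geq-\frac18$, then $\Lambda$ changes by at most $t_k(\OO(\varepsilon^{3/2})-\varepsilon/40)<0$. If $v_k<-\frac18$, then $s^u\geq0$. In that case $\max\{v,-\frac14\}$ does not increase, because either $s^v<0$ or $v_k<-1$. Thus $\Lambda(u_{k+1},v_{k+1})\leq\frac32$ in all cases. The symmetric inequality follows in the same way, and together they give $|u_{k+1}|\leq\frac32+\frac1{40}<2$.

\medskip\noindent\emph{The oscillation persists.} By (\ref{eq:excess}), there is $c_5>0$ such that $t_k=1$ whenever $z_k^2\leq c_5\eta_k$. In that case $|z_{k+1}|\geq|z_k|$, because $a>2$. For every step size, (\ref{eq:a}) and (\ref{eq:vdp}) give $|z_{k+1}|\geq c|z_k|$. Since $\{\eta_k\}$ is nonincreasing and $\eta_0\leq 1$, induction yields
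\begin{equation}
z_k^2\geq c_6\eta_k\quad\text{for all }k,\qquad\text{where } c_6=\min\{z_0^2,c^2c_5\}>0.
\label{eq:zlow}
\end{equation}

\medskip\noindent\emph{One half of a cycle.} Let $v_{k_0}\geq\frac12$. While $v_k>\frac14$, (\ref{eq:vdp}) and (\ref{eq:zlow}) give $u_{k+1}\leq u_k-t_{\min}c_6\eta_k$. Since $|u_k|\leq2$, condition (\ref{eq:hajek}) implies that there is a first index $k_2>k_0$ with $v_{k_2}\leq\frac14$. Moreover,
\begin{equation}
\sum_{k=k_0}^{k_2-1}\eta_k\leq\frac4{t_{\min}c_6}.
\label{eq:slow}
\end{equation}
Let $k_1<k_2$ be the last index with $v_{k_1}\geq\frac12$. At that index $s^v<0$ and $v_{k_1}=\frac12+\OO(\varepsilon)$. Therefore
\[
u_{k_2}\leq u_{k_1}\leq-\phi(\tfrac12)+\OO(\varepsilon)=-\tfrac{11}{24}+\OO(\varepsilon)\leq-0.45 .
\]
In the region where $u\leq-0.4$ and $-\frac12\leq v\leq\frac14$, we have $\phi(v)\leq\frac14$. There, $s^v\leq-\varepsilon/10$ and $|s^u|=\OO(\sqrt\varepsilon)|s^v|$. So $u$ changes by only $\OO(\sqrt\varepsilon)$ while $v$ crosses this interval, and it remains below $-0.4$. It follows that $v_{k_3}\leq-\frac12$ for some $k_3\leq k_2+\OO(1/\varepsilon)$, and that $\|s_{k_2}\|\geq\epsilon_0\equiv\varepsilon/10$.

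By symmetry, the same argument applies from $k_3$ with the signs reversed, and so on forever. Each half cycle contains an index with $\|s_k\|\geq\epsilon_0$. By (\ref{eq:slow}) and $\eta_k\leq1$, each contributes a bounded amount to $\sum_k\eta_k$. This proves the lower bound.
\end{proof}

\begin{remark}
For $m=2$, the hybrid choice $m_k=1$ of \cite{MITA} does not prevent the cycle. By (\ref{eq:excess}), one of the two excesses is nonpositive whenever $|v|\geq\frac14$. So (\ref{eq:zlow}) still holds between $k_0$ and $k_2$, with $z_{k_0}\neq0$ in place of $z_0$, and there are still infinitely many half cycles. Note also that, by Theorem \ref{thm:sard}, every scalarization of this polynomial problem takes a whole interval of values on $\mathcal C$.
\end{remark}

For convex objectives, Corollary \ref{cor:convex} excludes noncritical limit points. The monotone method has the stronger property that the iterates converge \cite{Drummond}. The next theorem shows that this property is lost.

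\begin{theorem}\label{thm:circle}
For every $m\geq3$ there are a compact convex set $\Omega\subset\R^3$, polynomial objectives that are strongly convex on $\Omega$, and a nonempty open set of starting points for which the limit points of $\{x_k\}$ form a circle.
\end{theorem}

\begin{proof}
Write $x=(y,z)\in\R^2\times\R$. Let $b_1,b_2,b_3\in\R^2$ be unit vectors with zero sum, and let $y^\perp=(-y_2,y_1)$. For a small $\varepsilon>0$, define
\[
Y(y)=y^\perp+\varepsilon\left(\tfrac1{64}-\|y\|^2\right)y,\qquad f_i(x)=\frac12\|y\|^2+\frac a2z^2+b_i^T\left(y+\frac{z^2}2Y(y)\right).
\]
For $z=0$ and $\|y\|\leq\frac12$, the Hessian of $f_i$ is $\operatorname{diag}(1,1,a+b_i^TY(y))$, and $\|Y(y)\|\leq 1$. So the objectives are strongly convex on $\Omega=\{\|y\|\leq\frac12,\ |z|\leq\bar z\}$ when $\bar z$ is small.

Let $K=\{(y,0):\|y\|\leq\frac14\}$. On $K$, the gradients are $(y+b_i,0)$ and the multipliers are $\lambda_i=\frac13-\frac23b_i^Ty>0$. The kernel of $J_F$ is the $z$-axis, and the only curvature is $\hat a(y)=a-y^TY(y)=a+\OO(\varepsilon)$. By (\ref{eq:a}), we can fix $\varepsilon$ so that $K\subset\mathcal S$.

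Near $K$, the level sets of $p$ are the curves on which $y+\frac12z^2Y(y)$ is constant. Their tangent has the form $(-zY(y)+\OO(|z|^3),1)$. By (\ref{eq:local}), $-s$ is the projection onto this tangent of $\frac13\sum_i\nabla f_i=(y,az)$. Hence
\begin{equation}
z_{k+1}=z_k\left(1-t_k\hat a(y_k)+\OO(z_k^2)\right),\qquad y_{k+1}=y_k+h_kY(y_k)+\OO(h_k^2),
\label{eq:euler}
\end{equation}
where $h_k=t_k\hat a(y_k)z_k^2\asymp\|s_k\|^2$. Put $\delta_k=\left|\|y_k\|^2-\frac1{64}\right|$. If $\delta_k\leq\frac1{128}$ and $h_k$ is small, then (\ref{eq:euler}) gives
\begin{equation}
\delta_{k+1}\leq\left(1-\frac{\varepsilon h_k}{64}\right)\delta_k+Ch_k^2\leq\frac1{128}.
\label{eq:radial}
\end{equation}
Moreover, Lemma \ref{lem:step}(c) gives $E(x_{k+1})\leq\max\{E(x_k),\bar\sigma/(1-q_0)\}$.

Take $\delta_0<\frac1{128}$, and take $z_0\neq0$ and $\bar\sigma$ small. By induction, $h_k$ remains uniformly small and these estimates hold for all $k$. By Lemma \ref{lem:step}(c), $z_k\to0$, so all limit points lie in $K$. By (\ref{eq:euler}) and sharpness, $z_k\neq0$ for all $k$. Since $\Pi=P$ here, alternative (ii) of Theorem \ref{thm:osc} would force $s_k=0$. Thus (i) holds, and $h_k\asymp\eta_k$.

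Consequently $h_k\to0$ and $\sum_kh_k=+\infty$, so (\ref{eq:radial}) gives $\delta_k\to0$. The polar angle of $y_k$ advances by $h_k+\OO(h_k^2)$ at each step. These increments tend to zero and have infinite sum. Hence the limit points are exactly the points $(y,0)$ with $\|y\|=\frac18$.
\end{proof}

Combining these two theorems with Corollary \ref{cor:summable} and Remark \ref{rem:metropolis}, we obtain the exact convergence condition for the method proposed in \cite{PG}.

\begin{corollary}\label{cor:iff}
Consider rule (\ref{eq:metropolis}) with $d_k=s_k$, fixed $\sigma_i>0$ and $\tau_k=1/\ln(k+1)$. Each of the following statements holds if and only if $\gamma>1$.
\begin{itemize}
\item[(a)] For a given $m\geq2$, we have $s_k\to0$ on every run for every problem satisfying A1--A2.
\item[(b)] For a given $m\geq3$, the iterates converge on every run for every strongly convex problem satisfying A1 on a compact set.
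\end{itemize}
\end{corollary}

\section{A New Safeguarded Method}\label{sec:new}

Escape requires (\ref{eq:hajek}), and convergence on all problems requires its negation. The two cannot be reconciled by the choice of a schedule. However, in the cycle of Theorem \ref{thm:cycle} every objective uses an infinite amount of tolerance, whereas escape only needs some objectives to rise. This suggests keeping an account of the tolerance used by each objective, and requiring that at least one account stays bounded.

\begin{mdframed}
\noindent\textbf{Algorithm 2.} Safeguarded Metropolis-based line search method
\\[0.2cm]
\textbf{Step 0.} Fix $x_0\in\Omega$, $\beta,\rho\in(0,1)$, $\omega\in(0,1]$, $B\geq0$, and the parameters of rule (\ref{eq:metropolis}). Let $D_0=0\in\R^m$ and $k=0$.
\\[0.2cm]
\textbf{Step 1.} Let $d_k=\omega s_k$.
\\[0.2cm]
\textbf{Step 2.} With $\nu_{k,\ell}$ given by (\ref{eq:metropolis}), find the first $\ell=\ell_k$ for which $e_i(x_k,\beta^\ell d_k)\leq[\nu_{k,\ell}]_i$ for all $i\in I$ and
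\begin{equation}
\min_{i\in I}\left([D_k]_i+\max\{0,e_i(x_k,\beta^\ell d_k)\}\right)\leq B.
\label{eq:safe}
\end{equation}
\textbf{Step 3.} Let $x_{k+1}=x_k+\beta^{\ell_k}d_k$ and $[D_{k+1}]_i=[D_k]_i+\max\{0,e_{k,i}\}$ for $i\in I$. Increase $k$ and return to Step 1.
\end{mdframed}

The method uses no smoothness constants, and it is not told which account will stay bounded.

\begin{theorem}\label{thm:safe}
Suppose that A1--A2 hold and let $\{x_k\}$ be generated by Algorithm 2.
\begin{itemize}
\item[(a)] For every temperature schedule and every $\epsilon\in(0,1)$,
\[
\left|\{k\geq0:\|s_k\|>\epsilon\}\right|\leq\frac{B+\max_i(f_i(x_0)-f_i^*)}{\kappa}\,\epsilon^{-\left(1+\frac1{\theta_{\min}}\right)}.
\]
In particular, all limit points are Pareto critical.
\item[(b)] Suppose also that A4--A5 hold, that $\eta_k=\exp(-\gamma/\tau_k)$ is a sequence as in A3, and that some objective has an $L$-Lipschitz gradient with $\omega L\leq2(1-\rho)$. If (\ref{eq:hajek}) holds, then for almost every $x_0$ no limit point lies in $\mathcal S$. If (\ref{eq:hajek}) fails and $\mathcal S\neq\emptyset$, then for small $\bar\sigma$ the runs from a nonempty open set of starting points converge to points of $\mathcal S$.
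\end{itemize}
\end{theorem}

\begin{proof}
(a) By induction, $\min_i[D_k]_i\leq B$ for all $k$. A trial with nonpositive excesses is therefore accepted, and the proof of Lemma \ref{lem:basic} applies. The finitely many accounts are nondecreasing, so one index $i$ satisfies $[D_k]_i\leq B$ for all $k$. The bound follows from (\ref{eq:telescope}) for this index.

(b) Let $f_j$ be the objective in the statement. By (\ref{eq:desc}), for $t\leq\omega$ we have
\[
e_j(x_k,ts_k)\leq\left(-(1-\rho)t+\tfrac L2t^2\right)\|s_k\|^2\leq0.
\]
Thus $[D_k]_j=0$ for all $k$, and (\ref{eq:safe}) never rejects a trial. The run is therefore a run of Algorithm 1 that satisfies A3. The last claim now follows from Theorem \ref{thm:escape}(a), because $\mathcal S$ is relatively open in $\mathcal R$.

Assume (\ref{eq:hajek}). Since $f_j(x_{k+1})\leq f_j(x_k)-\rho t_k\|s_k\|^2$, we have
\begin{equation}
\sum_kt_k\|s_k\|^2<+\infty.
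\label{eq:finite}
\end{equation}
Suppose that $x^*\in\mathcal S$ is a limit point, and let $W$ be any small ball around it. In $W$ we have $t_k\geq t_{\min}$. By part (a) and (\ref{eq:finite}), we can choose $k_0$ so that the right-hand side of (\ref{eq:capture}) is smaller than the radius of $W$ as long as $x_{k_0},\ldots,x_{k-1}\in W$. Hence the iterates never leave $W$ after $k_0$. As $W$ was arbitrary, $x_k\to x^*$. Alternative (i) of Theorem \ref{thm:osc} is incompatible with (\ref{eq:hajek}) and (\ref{eq:finite}). So (ii) holds, and $x_0$ lies in a null set.
\end{proof}

\section{Conclusion}

We have shown that vanishing tolerances act differently on one objective and on several. For one objective with the Sard property, the sufficient decrease term blocks every noncritical level, and no cooling schedule produces escape or harms criticality. For several objectives, the line search sustains an oscillation that transports the iterates along sharp local Pareto sets, for a total time of order $\sum_k\eta_k$. Divergence of this series is exactly the condition for escape from unbalanced sets at arbitrarily small tolerances. It is also exactly the condition under which noncritical limit points can occur. Bounding the tolerance used by one objective, selected by the run itself, restores convergence and the complexity bound of \cite{PG}.

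Three cases are not covered by our analysis of the drift: local Pareto points on the boundary of $\Omega$, points with a zero multiplier, and the curvature values excluded in Definition \ref{def:regular}. It also remains open for which classes of problems repeated escapes lead to the global Pareto front.

\end{document}
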